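\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{assumption}{\bf Assumption}
\newenvironment{pf}{\par\noindent{\it Proof. }}{\ \rule{0.5em}{0.5em}\par\smallskip}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}\newcommand{\Om}{\boldsymbol{\Omega}}
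\newcommand{\Gam}{\boldsymbol{\Gamma}}\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bchi}{\boldsymbol{\chi}}\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\E}{\mathbb{E}}\newcommand{\cL}{\mathcal{L}}

\title{Optimal Transferability of Graph Neural Networks on Wireless Conflict Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
Graph Neural Networks (GNNs) for wireless resource allocation are trained on small networks and executed on large ones. Existing guarantees for conflict graphs of sparse Random Geometric Graphs (RGGs) require the network to be close to a grid in spectral norm, and their error does not vanish as the training network grows. We remove this requirement. For every stationary planar network with links of bounded length, and every GNN with continuous non-amplifying filters, we bound the change in loss from $m$ links to any $n\ge m$ links by a quantity that is independent of $n$ and tends to zero with $m$. For $L$ layers of $C$-Lipschitz filters of arbitrary order, the bound is $O(LC\log m/\sqrt m)$. We prove a matching lower bound, including the logarithm, on grids, on noisy grids of every noise level, and on Poisson RGGs of every density.
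\end{abstract}

\section{Introduction}
The parameters of a Graph Neural Network (GNN) do not depend on the size of its graph. A scheduling policy can therefore be learned on a few hundred wireless links and then run on many more. We ask how much performance can be lost in doing so.

Transferability has been studied through graphons, latent position models and manifolds \cite{ruiz,keriven,wang}, where degrees grow with the graph. Sparse graphs have been treated through graphops \cite{lejegelka}, distributions of rooted balls \cite{roddenberry}, and hyperfinite decompositions of bounded-degree graphs \cite{leweber}. For convolutional networks with finitely supported filters, Owerko et al.\ \cite{owerko} bound the cost of training on a window of a stationary signal.

The closest results are due to Garcia Camargo, Wang and Ribeiro \cite{source,journal}. They compare the conflict graph of a Random Geometric Graph (RGG) with that of a Deterministic Grid Graph (DGG), assuming that the adjacency matrices are within $\varepsilon$ in spectral norm. For training loss $\zeta$ and inputs $\bx_m,\bx_n$, Theorem~3 of \cite{source} states that the loss changes by
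\begin{equation}\label{eq:old}
O\Big(\sqrt{\zeta\varepsilon}\,(\|\bx_n\|+\|\bx_m\|)+\varepsilon(\|\bx_n\|^2+\|\bx_m\|^2)\Big).
\end{equation}
Its grid-to-grid step \cite[Thm.~2]{source} costs a further $O(\sqrt\zeta m^{-1/4}+m^{-1/2})$, with a constant that grows with the filter order $K$. The later paper \cite{journal} bounds the mean squared discrepancy of the outputs by a multiple of $L^2C\varepsilon$ plus a boundary term of order $LK/\sqrt m$, where $L$ is the depth and $C$ is the smoothness constant of the filters.

These bounds have two limitations. First, $\varepsilon$ is not small on large random networks. With degree normalization, one missing grid link forces $\varepsilon\ge1/6$, and Gaussian position noise of any fixed variance breaks some link with probability tending to one. Second, the boundary term is uninformative once the receptive field is as wide as the training network.

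This paper removes both. We consider arbitrary stationary networks, whose degrees and signals may be unbounded (Sections~\ref{sec:problem} and~\ref{sec:training}). We prove a stability inequality that records where two graphs differ, and use it to compare two scales directly (Section~\ref{sec:transfer}). The result contains no $\varepsilon$. For Lipschitz filters it replaces $m^{-1/4}$ by $\log m/\sqrt m$, uniformly in $K$. We then show that this rate is optimal (Section~\ref{sec:lower}).

Several tools are classical. Polynomial approximation is the standard way to localize matrix functions \cite{benzi} and their response to edge changes \cite{pozza}. Conjugation by exponential weights is due to Combes and Thomas \cite{combes}, and shifted tilings are familiar from geometric approximation algorithms \cite{hochbaum}. Our bound has the form of Stechkin's inequality for Fej\'er means \cite{stechkin}. The lower bound is modeled on the sharpness of Bernstein's rate $\log N/N$ for those means (see \cite{zygmund}).

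\section{Resource Allocation on Conflict Graphs}\label{sec:problem}
A network consists of users in the plane and links between pairs of users. Its conflict graph has one node per link, and two links are adjacent when they share a user. If $\bB$ is the binary adjacency matrix of the conflict graph and $\bD$ its degree matrix, we work with
\[
\bA=\bD^{-1/2}\bB\bD^{-1/2},\qquad \|\bA\|\le1,
\]
where $D_{ii}=1$ for an isolated link. A policy maps a state $\bx$ on the links to an allocation. As in \cite{source}, we measure its mean squared distance to a target allocation $\by$.

\subsection{Example: Link Scheduling}
Under primary interference, a scheduled link succeeds if no adjacent link is scheduled. Let $\by$ be a conflict-free binary schedule, and round a policy output $\bp$ at $1/2$. At most $4\|\bp-\by\|^2$ links are rounded incorrectly, and each spoils at most two transmissions of $\by$. The sum rate is thus at least that of $\by$ minus $8\|\bp-\by\|^2$.

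\section{Training on Small Networks}\label{sec:training}
\subsection{Graph Neural Networks}
A GNN $\bPhi(\bx,\bA)=\bx^{(L)}$ is defined by $\bx^{(0)}=\bx$ and
\[
\bx^{(l)}=\gamma_l\big(h_l(\bA)\bx^{(l-1)}\big),\qquad l=1,\dots,L,
\]
where $\gamma_l$ acts entrywise. A filter has order $K$ if it is a polynomial of degree less than $K$. We use $K=\infty$ for filters that need not be polynomials.

\begin{assumption}\label{as:gnn}
Each $h_l:[-1,1]\to[-1,1]$ is continuous. Each $\gamma_l$ is $1$-Lipschitz with $\gamma_l(0)=0$.
\end{assumption}

A final sigmoid with targets in $[0,1]$ is covered by subtracting $1/2$ from both.

\subsection{Stationary Geometric Graphs}
We take finite networks to be windows of one infinite random network. Link $i$ has midpoint $\xi_i$, state $x_i$ and target $y_i$.

\begin{assumption}\label{as:net}
The users form a locally finite set, and all links have length at most $r$. The joint law of the network, states and targets is translation invariant. The mean number of midpoints per unit area is $\mu\in(0,\infty)$. The mean sums of $x_i^2$ and of $y_i^2$ per unit area are at most $\mu$.
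\end{assumption}

The last condition normalizes the power per link. Joint stationarity of states and targets is also used in \cite{source,owerko}. The signals may depend on the network, and no independence or mixing is required. The main examples join all users at distance at most $r$:
\begin{itemize}
\item the \emph{DGG}, a uniformly shifted square lattice of spacing $r$;
\item the \emph{noisy grid}, a uniformly shifted square lattice whose points receive independent $\mathcal N(0,\sigma^2\bI)$ displacements, with $\sigma>0$;
\item the \emph{Poisson RGG}, in which each square contains a Poisson number of uniformly placed users.
\end{itemize}

The network in a square consists of the links with both ends in it. Let $Q_W=[0,W)^2$. We train in $Q_W$ and execute in $Q_{W'}$, where $W'\ge W\ge2r$, and we put $w=W/r$. Let $m$ and $n$ be the expected numbers of links in these squares. Then
\begin{equation}\label{eq:count}
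\mu(W-r)^2\le m\le\mu W^2,
\end{equation}
and likewise for $n$. In particular, $w$ is within a factor of two of $\sqrt{m/(\mu r^2)}$. Write $\bA_m,\bx_m,\by_m$ for the normalized conflict matrix and the signals in $Q_W$, and define
\[
\cL_m=\frac1m\E\|\bPhi(\bx_m,\bA_m)-\by_m\|^2 .
\]
The loss $\cL_n$ is defined in the same way on $Q_{W'}$.

We also consider the output discrepancy studied in \cite{journal}. Let $Q$ be a translate of $Q_W$ placed uniformly at random in $Q_{W'}$, and let $\sqcap_Q$ restrict a signal to its links. Set
\[
\Delta=\frac1m\E\|\sqcap_Q\bPhi(\bx_n,\bA_n)-\bPhi(\bx_Q,\bA_Q)\|^2 .
\]

\section{Transferability in Stationary Conflict Graphs}\label{sec:transfer}
Throughout, $c$ is a positive absolute constant that may change between occurrences, and \emph{dyadic} numbers are $1,2,4,\dots$. The filters enter through their best approximation errors on $[-1,1]$,
\[
E_N=\max_l\min_{\deg p\le N}\|h_l-p\|_\infty .
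\]
Define
\begin{equation}\label{eq:eta}
S(t)=1+\sum_{N=1}^{\lfloor t\rfloor}E_N,\qquad \eta(w)=\frac{L\,S(w)}{w}.
\end{equation}
By Weierstrass' theorem $E_N\to0$, so $\eta(w)\to0$ as $w\to\infty$.

We begin with a deterministic result. Let $\bA,\bA'$ be symmetric matrices of the same size and of norm at most one. A \emph{distance profile} for them is a vector of integers $d_i\ge0$ such that
\begin{itemize}
\item $|d_i-d_j|\le1$ whenever $A_{ij}\ne0$ or $A'_{ij}\ne0$;
\item $A_{ij}=A'_{ij}$ unless $d_i=d_j=0$.
\end{itemize}
The weight $\Om_t=\operatorname{diag}(e^{-d_i/t})$ retains the part of a signal within about $t$ steps of the changes. Let $R$ be the least dyadic number with $LS(R)\le R$. Put $b_R=1$ and $b_t=LE_{t/2}$ for dyadic $t>R$.

\begin{theorem}\label{th:local}
Under Assumption~\ref{as:gnn}, for every distance profile, every dyadic $T\ge R$ and all vectors $\bx,\bz$,
\begin{multline}\label{eq:local}
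|\langle\bz,\bPhi(\bx,\bA')-\bPhi(\bx,\bA)\rangle|\\
\le c\sum_t b_t\|\Om_t\bz\|\|\Om_t\bx\|+4LE_T\|\bz\|\|\bx\|,
\end{multline}
where the sum is over dyadic $t\in[R,T]$.
\end{theorem}
\begin{pf}See Appendix~\ref{app:local}.\end{pf}

No smallness of $\|\bA-\bA'\|$ is assumed. Both the input $\bx$ and the test vector $\bz$ are localized in \eqref{eq:local}. Localizing only $\bx$ would lead to the exponent $1/4$ of \cite{source}.

We apply Theorem~\ref{th:local} to a large network and a copy of it that has been cut into squares of side $W$. This gives the main result.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:gnn} and~\ref{as:net}, for all $W'\ge W\ge2r$,
\begin{align}
|\cL_n-\cL_m|&\le c\,\eta(w),\label{eq:main1}\\
\sqrt{\cL_n}&\le\sqrt{\cL_m}+c\,\eta(w),\label{eq:main2}\\
\Delta&\le c\,\eta(w).\label{eq:main3}
\end{align}
If the filters have order $K$ and $LK<w/2$, then \eqref{eq:main3} also holds for every fixed position of $Q$.
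\end{theorem}
\begin{pf}See Appendix~\ref{app:main}.\end{pf}

The constant does not depend on $n$, the degrees, the noise level or the GNN. By \eqref{eq:main2}, a training loss $\cL_m\le\zeta$ gives
\[
\cL_n\le\zeta+c\big(\sqrt\zeta\,\eta(w)+\eta(w)^2\big)
\]
at every larger scale, which is to be compared with \eqref{eq:old}. For the usual filter classes the rate is explicit.

\begin{corollary}\label{co:rate}
For filters of order $K$ we have $\eta(w)\le LK/w$. For $C$-Lipschitz filters of order $K\le\infty$, with $C\ge1$,
\begin{equation}\label{eq:rate}
\eta(w)\le c\,\frac{LC}{w}\log\Big(2+\frac{\min(K,w)}{C}\Big).
\end{equation}
\end{corollary}
\begin{pf}
We have $E_N\le1$ always, and $E_N=0$ for $N\ge K-1$. Jackson's theorem \cite[Thm.~1.4]{rivlin} gives $E_N\le6C/N$ for $C$-Lipschitz functions on $[-1,1]$. Sum these bounds in \eqref{eq:eta}.
\end{pf}

The first bound covers the polynomial filters of \cite{source,journal} without their integral Lipschitz hypothesis. For a fixed deployment the second is $O(LC\log m/\sqrt m)$, even if the receptive field covers the whole network.

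Although grids play no part in Theorem~\ref{th:main}, Theorem~\ref{th:local} also compares an RGG with a DGG of the same scale. The fraction of affected links takes the place of the spectral distance in \cite[Thm.~1]{source}.

\begin{corollary}\label{co:grid}
Let $\tilde\bA$ be the normalized conflict matrix of a finite DGG, padded with zeros to size $n$. Let $\bA$ be symmetric with $\|\bA\|\le1$, and suppose it differs from $\tilde\bA$ in at most $\delta n$ rows, where $0<\delta\le1$. Under Assumption~\ref{as:gnn}, if $\|\bx\|_\infty\le1$, then
\[
n^{-1/2}\|\bPhi(\bx,\bA)-\bPhi(\bx,\tilde\bA)\|\le c\,\eta(\delta^{-1/2}).
\]
\end{corollary}
\begin{pf}See Appendix~\ref{app:grid}.\end{pf}

\section{Optimality of the Rate}\label{sec:lower}
Only a fraction of order $1/w$ of the training links touch the boundary, so one might expect the logarithm in \eqref{eq:rate} to be removable. It is necessary in each of our three examples.

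\begin{theorem}\label{th:lower}
There are absolute constants $c_0,c_1>0$ with the following property. Take the DGG, any noisy grid, or any Poisson RGG. Let $L\ge1$, $C\ge1$ and $\min(K,w)\ge c_0LC$. Then there are signals satisfying Assumption~\ref{as:net}, and an $L$-layer GNN satisfying Assumption~\ref{as:gnn} with $C$-Lipschitz polynomial filters of order $K$, such that for all sufficiently large $n$ both $\cL_n-\cL_m$ and $\sqrt{\cL_n}-\sqrt{\cL_m}$ are at least
\[
c_1\frac{LC}{w}\log\frac{\min(K,w)}{LC}.
\]
\end{theorem}
\begin{pf}See Appendix~\ref{app:lower}.\end{pf}

Thus, whenever $\min(K,w)\ge c_0L^2C$, the worst-case increase of the loss over this class is
\[
\Theta\Big(\frac{LC}{w}\log\frac{\min(K,w)}{C}\Big)
\]
with absolute constants. The DGG case also shows that a term depending on $m$ has to be added to \eqref{eq:old}, which vanishes at $\varepsilon=0$.

Theorem~\ref{th:lower} is a worst-case statement, and its GNN has identity activations. On the DGG its signals are periodic and bounded by $\sqrt2$. On the random networks their power is concentrated on rare components.

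\section{Conclusions}
GNNs transfer across conflict graphs of stationary wireless networks whether or not those networks resemble a grid. For Lipschitz filters of unrestricted order, the optimal rate in the training size is $\log m/\sqrt m$. We have not optimized the constants. As in \cite{source}, the targets at the two scales are restrictions of one stationary signal. Targets that are reoptimized in each finite network, and states generated by feedback from the policy, require further analysis.

\section{Appendix}

\subsection{Proof of Theorem 1}\label{app:local}
We write the difference of the outputs as a matrix applied to $\bx$, and split that matrix by scale. For $t\ge1$ define the norms
\begin{align*}
\|\bX\|_t&=\max\big(\|\Om_t\bX\Om_t^{-1}\|,\|\Om_t^{-1}\bX\Om_t\|\big),\\
[\bM]_t&=\|\Om_t^{-1}\bM\Om_t^{-1}\|.
\end{align*}
The first is submultiplicative and equals the spectral norm on diagonal matrices. The second is nonincreasing in $t$. Moreover,
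\begin{align}
[\bX\bM\bY]_t&\le\|\bX\|_t[\bM]_t\|\bY\|_t,\label{eq:ideal}\\
|\langle\bz,\bM\bx\rangle|&\le[\bM]_t\|\Om_t\bz\|\|\Om_t\bx\|.\label{eq:bilinear}
\end{align}
In this proof $\bB$ stands for either $\bA$ or $\bA'$. Let $\bchi=\bI-\Om_R^2$, and for a polynomial $q$ put
\[
\Gam_{\bB}(q)=\bchi q(\bB)-q(\bA)\bchi .
\]
Note that $[\Om_R^2]_t\le1$ for $t\ge R$.

\begin{lemma}\label{le:poly}
Let $\deg q\le N$ and $1\le N\le t$. Then
\begin{itemize}
\item[(a)] $\|\Om_t^{\pm1}q(\bB)\Om_t^{\mp1}-q(\bB)\|\le4(N/t)\|q\|_\infty$;
\item[(b)] $[\Gam_{\bB}(q)]_R\le c(N/R)\|q\|_\infty$ if $N\le R$;
\item[(c)] $[\Gam_{\bB}(q)]_t\le c\|q\|_\infty$ if $t\ge R$.
\end{itemize}
\end{lemma}
\begin{pf}
Normalize $\|q\|_\infty=1$. For complex $s$, let $\bX(s)$ have entries $e^{s(d_i-d_j)}q(\bB)_{ij}$. Since $q(\bB)_{ij}=0$ when $|d_i-d_j|>N$, the function $e^{\pm Ns}\bX(s)$ is a polynomial in $e^{\pm s}$. For imaginary $s$, the matrix $\bX(s)$ is unitarily equivalent to $q(\bB)$. The maximum principle therefore gives $\|\bX(s)\|\le e^{N|\operatorname{Re}s|}$. Hence $\|\bX(s)-\bX(0)\|\le e+1\le4$ for $|s|\le1/N$, and the Schwarz lemma improves this to $4N|s|$. Taking $s=\mp1/t$ proves (a).

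For the other two parts, write
\[
\Gam_{\bB}(q)=\bchi\big(q(\bB)-q(\bA)\big)+\big(q(\bA)\Om_R^2-\Om_R^2q(\bA)\big).
\]
The identity $\bB^k-\bA^k=\sum_{a<k}\bB^a(\bB-\bA)\bA^{k-1-a}$ shows that the first term is supported on entries with $d_i,d_j\le N$. On those rows $\chi_{ii}\le\min(1,2N/R)$. Its norm $[\cdot]_t$ is thus at most $2e^2\min(1,2N/R)$.

The norm $[\cdot]_R$ of the second term is
\[
\|\Om_R^{-1}q(\bA)\Om_R-\Om_Rq(\bA)\Om_R^{-1}\|,
\]
which is at most $8N/R$ by (a) if $N\le R$. This proves (b). If $t\ge R$, then \eqref{eq:ideal} and (a) bound the norm $[\cdot]_t$ of the second term by $2\|q(\bA)\|_t\le10$. This proves (c).
\end{pf}

\emph{Step 1: approximating the filters.}
Since $E_N$ is nonincreasing, $S(t)/t$ is nonincreasing on the positive integers, and for such $t$
\begin{equation}\label{eq:dyadic}
tE_t\le S(t),\qquad\sum_{N\le t\text{ dyadic}}NE_N\le2S(t).
\end{equation}
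In particular, $E_t\le S(t)/t\le1/L$ for $t\ge R$.

Let $p_{l,N}$ be a best approximation to $h_l$ of degree at most $N$, divided by $1+E_N$. Then $\|p_{l,N}\|_\infty\le1$ and $\|h_l-p_{l,N}\|_\infty\le2E_N$. For dyadic $t$,
\[
p_{l,t}=p_{l,1}+\sum_{N<t\text{ dyadic}}(p_{l,2N}-p_{l,N}).
\]
The term indexed by $N$ has degree at most $2N$ and supremum at most $4E_N$. By \eqref{eq:dyadic}, the sum of degree bound times supremum over all terms is at most $17S(t)$. Applying Lemma~\ref{le:poly}(a) to each term gives
\begin{equation}\label{eq:factor}
\|p_{l,t}(\bB)\|_{t'}\le1+68/L,\qquad t'\ge t\ge R .
\end{equation}
In the same way, Lemma~\ref{le:poly}(b) gives $[\Gam_{\bB}(p_{l,R})]_R\le c/L$. We also have $\|p_{l,t}-p_{l,R}\|_\infty\le4E_R\le4/L$, so Lemma~\ref{le:poly}(c) yields
\begin{equation}\label{eq:sourceterm}
[\Gam_{\bB}(p_{l,t})]_{t'}\le c/L,\qquad t'\ge t\ge R .
\end{equation}

Let $\bPhi_T$ be the GNN with filters $p_{l,T}$. All layers are nonexpansive and fix zero, so replacing one filter at a time gives
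\begin{equation}\label{eq:replace}
\|\bPhi(\bx,\bB)-\bPhi_T(\bx,\bB)\|\le2LE_T\|\bx\|.
\end{equation}
It remains to prove \eqref{eq:local} for $\bPhi_T$ without its last term.

\emph{Step 2: an exact linear representation.}
Fix $\bx$. Let $\bv_l$ and $\bv_l'$ be the layer outputs of $\bPhi_T$ on $\bA$ and $\bA'$, and let $\be_l=\bv'_l-\bv_l$. Difference quotients of $\gamma_l$ give diagonal matrices $\bF_l,\bF'_l,\bG_l$ of norm at most one with
\begin{gather*}
\bv_l=\bF_lp_{l,T}(\bA)\bv_{l-1},\qquad\bv'_l=\bF'_lp_{l,T}(\bA')\bv'_{l-1},\\
\be_l=\bG_l\big(p_{l,T}(\bA')\bv'_{l-1}-p_{l,T}(\bA)\bv_{l-1}\big).
\end{gather*}
Since $\bchi$ commutes with $\bG_l$,
\begin{multline}\label{eq:recursion}
\bchi\be_l=\bG_l\big(p_{l,T}(\bA)\bchi\be_{l-1}\\
+\Gam_{\bA'}(p_{l,T})\bv'_{l-1}-\Gam_{\bA}(p_{l,T})\bv_{l-1}\big).
\end{multline}
From now on these diagonal matrices are held fixed. For any polynomials $q_1,\dots,q_L$, put $\bU_0=\bU_0'=\bI$, $\bV_L=\bG_L$, and
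\begin{gather*}
\bU_l=\bF_lq_l(\bA)\bU_{l-1},\qquad\bU'_l=\bF'_lq_l(\bA')\bU'_{l-1},\\
\bV_{l-1}=\bV_lq_l(\bA)\bG_{l-1}.
\end{gather*}
Define
\begin{multline}\label{eq:M}
\bM=\Om_R^2(\bU'_L-\bU_L)\\
+\sum_{l=1}^L\bV_l\big(\Gam_{\bA'}(q_l)\bU'_{l-1}-\Gam_{\bA}(q_l)\bU_{l-1}\big).
\end{multline}
Let $\bM_t$ be this matrix for the choice $q_l=p_{l,t}$. Unrolling \eqref{eq:recursion} from $\be_0=0$ and using $\be_L=\Om_R^2\be_L+\bchi\be_L$ gives $\be_L=\bM_T\bx$.

\emph{Step 3: splitting by scale.}
The matrix \eqref{eq:M} is a signed sum of $2L+2$ products, and each product is linear in each $q_l$. By \eqref{eq:ideal}, \eqref{eq:factor} and \eqref{eq:sourceterm},
\[
[\bM_R]_R\le e^{68}(2+2L\cdot c/L)\le c .
\]
For dyadic $t\ge R$, pass from $\bM_t$ to $\bM_{2t}$ by changing one filter at a time. Changing filter $k$ adds the matrix \eqref{eq:M} with $q_k=p_{k,2t}-p_{k,t}$ and with $q_l\in\{p_{l,t},p_{l,2t}\}$ for $l\ne k$. Lemma~\ref{le:poly} gives
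\[
\|q_k(\bB)\|_{2t}\le cE_t,\qquad[\Gam_{\bB}(q_k)]_{2t}\le cE_t .
\]
In the norm $[\cdot]_{2t}$, the two products that begin with $\Om_R^2$ and the two with $l=k$ are therefore at most $cE_t$ each. By \eqref{eq:sourceterm}, the other $2L-2$ are at most $cE_t/L$ each. Summing over $k$,
\[
[\bM_{2t}-\bM_t]_{2t}\le cLE_t=c\,b_{2t}.
\]
Now apply \eqref{eq:bilinear} to each term of $\bM_T=\bM_R+\sum_t(\bM_{2t}-\bM_t)$, where $t$ is dyadic and $R\le t<T$. This gives
\begin{multline}\label{eq:localT}
|\langle\bz,\bPhi_T(\bx,\bA')-\bPhi_T(\bx,\bA)\rangle|\\
\le c\sum_tb_t\|\Om_t\bz\|\|\Om_t\bx\|.
\end{multline}
Together with \eqref{eq:replace}, this proves the theorem.\ \rule{0.5em}{0.5em}

\subsection{Proof of Theorem 2}\label{app:main}
\emph{Step 1: reductions.}
Stationarity gives, for measurable $\varphi\ge0$,
\begin{equation}\label{eq:campbell}
\E\sum_ix_i^2\varphi(\xi_i)\le\mu\int\varphi ,
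\end{equation}
and likewise for the targets. With $\|\bPhi(\bx,\bA)\|\le\|\bx\|$ and \eqref{eq:count}, this shows $\cL_m,\cL_n\le16$. A given link lies in the random square $Q$ with probability at most
\begin{equation}\label{eq:inQ}
\min\big(1,W/(W'-W)\big)^2\le4(W/W')^2,
\end{equation}
so $\Delta\le36$. We may therefore assume $\eta=\eta(w)<1/2$. Note also that $\eta\ge1/w$.

Let $T$ be the dyadic number with $w/2<T\le w$. Then $LS(T)\le\eta w<T$, so $R\le T$. Minimality of $R$ gives $R\le2LS(w)$. With \eqref{eq:dyadic} we obtain
\begin{equation}\label{eq:sums}
LE_T\le2\eta,\quad\sum_tb_t\frac tw\le6\eta,\quad\Big(\sum_tb_t\sqrt{\frac tw}\Big)^2\le42\eta .
\end{equation}
For the last inequality, $b_t\le1$ implies
\[
\Big(\sum_tb_t\sqrt t\Big)^2\le2\sum_tb_t\sqrt t\sum_{t'\le t}\sqrt{t'}\le7\sum_tb_tt ,
\]
where all indices are dyadic.

We will cut the large network along a set $\mathcal C$, which is either a union of lines or the boundary of a square. This means deleting the links whose ends lie in different regions, with rectangles taken half-open. Let $\bA'$ be the resulting normalized conflict matrix, with zero rows for the deleted links. Then
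\begin{equation}\label{eq:profile}
d_i=\lfloor\operatorname{dist}(\xi_i,\mathcal C)/(3r)\rfloor
\end{equation}
is a distance profile for $\bA_n,\bA'$. Indeed, adjacent links have midpoints within $r$ of each other. An entry $(i,j)$ changes only if $i$ and $j$ are adjacent and one of them is deleted or is adjacent to a deleted link. Both midpoints are then within $5r/2$ of $\mathcal C$.

\emph{Step 2: covering by training windows.}
Tile the plane by cells $a+Q_W$ with $a\in\tau+W\mathbb Z^2$, where $\tau$ is uniform in $Q_W$ and independent of the network and signals. Let $\bar a$ be the point of $[0,W'-W]^2$ nearest to $a$. The window $\bar a+Q_W$ lies in $Q_{W'}$ and contains $(a+Q_W)\cap Q_{W'}$.

Let $I$ be the set of links of the large network that have both ends in one cell. For $i\in I$ in the cell at $a$, let $u_i$ be the output at $i$ of the GNN run on the network in $\bar a+Q_W$. Put $\brho=\bPhi(\bx_n,\bA_n)-\by_n$, $V=\mu W'^2$, and
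\[
X=\frac1V\E\sum_{i\in I}(u_i-y_i)^2,\qquad Y=\frac1V\E\sum_{i\in I}\rho_i^2 .
\]
We claim that
\begin{equation}\label{eq:XY}
\begin{split}
(1-1/w)^4\cL_m&\le X\le\cL_m,\\
(1-1/w)^4\cL_n&\le Y\le\cL_n .
\end{split}
\end{equation}
The second line follows from \eqref{eq:count}, because each link belongs to $I$ with probability at least $(1-1/w)^2$.

For the first line, averaging over $\tau$ turns the sum over cells into $W^{-2}\int da$. For fixed $a$, translate the network by $-\bar a$, which preserves its law. A link of $Q_W$ is then counted exactly when it lies in $a-\bar a+Q_W$. If its projection on axis $k$ is $[s,s']$, the condition in that coordinate is $s'-W<a_k-\bar a_k\le s$. The set of such $a_k$ has length $W'-(s'-s)$. Writing $\ell_{i1},\ell_{i2}\le r$ for the lengths of the two projections, we get
\[
VX=\E\sum_{i}\frac{(W'-\ell_{i1})(W'-\ell_{i2})}{W^2}\big(\bPhi(\bx_m,\bA_m)_i-y_i\big)^2,
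\]
where the sum is over the links of $Q_W$. Now \eqref{eq:count} proves the claim.

\emph{Step 3: comparing $X$ and $Y$.}
In each coordinate a cell satisfies one of
\[
a_k<0,\qquad0\le a_k\le W'-W,\qquad a_k>W'-W .
\]
This gives nine types of cells. Fix a type, and let $I'\subseteq I$ contain the links in cells of that type. In coordinate $k$, place cut lines at $W$, at $\tau_k+W\mathbb Z$, or at $W'-W$, in the three cases respectively. Let $\mathcal C$ be the union of these lines.

For each cell of the chosen type, $\bar a+Q_W$ is one of the regions into which $\mathcal C$ cuts $Q_{W'}$. Since $\bA'$ is block diagonal, $u_i=\bPhi(\bx_n,\bA')_i$ on $I'$. Thus $u_i-y_i=\rho_i+e_i$ on $I'$, where $\be=\bPhi(\bx_n,\bA')-\bPhi(\bx_n,\bA_n)$.

Let $\bz$ equal $\brho$ on $I'$ and zero elsewhere. For the profile \eqref{eq:profile} and $t\ge1$, we claim
\begin{equation}\label{eq:weights}
\E\|\Om_t\bx_n\|^2\le cV\frac tw,\qquad\E\|\Om_t\bz\|^2\le cV\cL_n\frac tw .
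\end{equation}
If a random variable $Z\ge0$ satisfies $\Pr(Z\le s)\le4s/W$ for all $s\ge0$, then
\[
\E e^{-2\lfloor Z/(3r)\rfloor/t}\le e^2\,\E e^{-2Z/(3rt)}\le6e^2t/w .
\]
The distance from a uniform point of $Q_{W'}$ to $\mathcal C$ is such a variable. With \eqref{eq:campbell}, this gives the first bound. For the second, observe that $\mathcal C$ does not meet the interior of any cell of the chosen type. Hence, for $i\in I'$, the distance from $\xi_i$ to $\mathcal C$ is at least its distance to the lines of the full tiling. Conditionally on the network and signals, the latter distance is again such a variable. Since $\brho$ does not depend on $\tau$ and $\E\|\brho\|^2\le V\cL_n$, the second bound follows.

Theorem~\ref{th:local}, the Cauchy--Schwarz inequality, \eqref{eq:sums} and \eqref{eq:weights} give
\[
\E|\langle\bz,\be\rangle|\le cV\eta\sqrt{\cL_n}.
\]
Using $\be$ itself as the test vector and $\|\Om_t\|\le1$ gives
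\[
\|\be\|\le c\sum_tb_t\|\Om_t\bx_n\|+4LE_T\|\bx_n\|.
\]
By Minkowski's inequality, \eqref{eq:sums} and \eqref{eq:weights}, $\E\|\be\|^2\le cV\eta$. Expanding $(\rho_i+e_i)^2$ and summing over the nine types, we obtain
\begin{equation}\label{eq:diff}
-c\eta\sqrt{\cL_n}\le X-Y\le c\eta .
\end{equation}
Since $1/w\le\eta$ and both losses are at most $16$, \eqref{eq:XY} and \eqref{eq:diff} prove \eqref{eq:main1}. They also give
\[
\cL_n-\cL_m\le c\eta\sqrt{\cL_n}+4\cL_n/w\le c\eta\sqrt{\cL_n}.
\]
If $\cL_n>\cL_m$, dividing by $\sqrt{\cL_n}+\sqrt{\cL_m}$ proves \eqref{eq:main2}. Otherwise \eqref{eq:main2} is immediate.

\emph{Step 4: the output discrepancy.}
By \eqref{eq:replace} and \eqref{eq:inQ}, replacing $\bPhi$ with $\bPhi_T$ changes $\sqrt\Delta$ by at most $cLE_T\le c\eta$. Now fix $Q$ and cut along its boundary. The points within distance $s$ of that boundary cover an area of at most $8sW+4s^2$. Hence \eqref{eq:campbell} gives
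\[
\E\|\Om_t\bx_n\|^2\le c\mu W^2t/w,\qquad1\le t\le w.
\]
Apply \eqref{eq:localT} with the difference of the outputs as test vector. Minkowski's inequality and \eqref{eq:sums} bound the mean squared norm of this difference by $c\mu W^2\eta\le cm\eta$. This proves \eqref{eq:main3}.

Finally, suppose the filters have order $K$ with $LK<w/2$. Then $\eta<1/2$ and $\bPhi_T=\bPhi$, so the randomness of $Q$ is not used.\ \rule{0.5em}{0.5em}

\subsection{Proof of Corollary 2}\label{app:grid}
Put $w=\delta^{-1/2}$. We may assume $\bA\ne\tilde\bA$ and $\eta(w)<1/2$, so that \eqref{eq:sums} holds. Let $d_i$ be the hop distance from $i$ to the changed rows in the union of the two graphs, capped at $n$. This is a distance profile.

Every edge of a shortest path to the changed rows has an end whose row is unchanged, so it is an edge of the conflict graph of the DGG. Hence at most $c(k+1)^2\delta n$ indices have $d_i\le k$. For $k\ge n$ this holds because $\delta n\ge1$. It follows that $\|\Om_t\bx\|\le c\sqrt n\,t/w$. Apply Theorem~\ref{th:local} with the difference of the outputs as test vector, and use \eqref{eq:sums}.\ \rule{0.5em}{0.5em}

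\subsection{Proof of Theorem 3}\label{app:lower}
We choose an input concentrated near frequency zero on large networks. Windowing spreads its energy over many dyadic frequency bands. A filter shaped like a corner at zero then loses a comparable amount in each band. Put
\[
\Lambda=LC,\quad\kappa=\min(K,w),\quad\phi_N(\lambda)=\min(1,N|\lambda|).
\]
The constant $c_0$ is taken sufficiently large, and the constants $c$ below do not depend on it.

\emph{Step 1: the filter.}
For $\lambda=2\sin\theta\in[-1,1]$ with $|\theta|\le\pi/6$, let $F_N(\lambda)=G_N(\theta)^2$, where
\[
G_N(\theta)=\frac{\sin N\theta}{N\sin\theta}=\frac1N\sum_{a=0}^{N-1}\cos\big((N-1-2a)\theta\big).
\]
This normalized Fej\'er kernel is a polynomial of degree $2N-2$ in $\lambda$, and $F_N(0)=1$. We have
\[
|G_N|\le\min\Big(1,\frac2{N|\lambda|}\Big),\qquad|G_N'|\le\min(N,N^2|\theta|).
\]
Since $|\theta|\le|\lambda|$ and $|d\theta/d\lambda|\le1$,
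\[
|F_N'(\lambda)|/N\le4\min\big(N|\lambda|,(N|\lambda|)^{-1}\big).
\]
The right side sums to at most $16$ over dyadic $N$. Therefore
\[
g=\frac C{16}\sum_{C\le N\le\kappa/2,\ N\text{ dyadic}}\frac{1-F_N}{N}
\]
is $C$-Lipschitz, has degree less than $K$, and satisfies $g(0)=0$ and $0\le g\le1/8$.

For $|\lambda|\ge16/\kappa$, the least dyadic $N\ge\max(C,4/|\lambda|)$ occurs in the sum and has $F_N(\lambda)\le1/4$. That term alone gives $g(\lambda)\ge\phi_C(\lambda)/200$.

Use the filter $h=1-g$ and the identity activation in every layer. Then $\bPhi(\bx,\bA)=\bx-f(\bA)\bx$ with $f=1-h^L$. Since $\frac12\min(1,Lg)\le f\le\min(1,Lg)$,
\begin{equation}\label{eq:f}
0\le f\le\phi_\Lambda,\qquad f\ge\phi_\Lambda/400\ \text{ for }|\lambda|\ge16/\kappa .
\end{equation}

\emph{Step 2: the spectrum of a truncated signal.}
A \emph{strip} is a grid network with $j$ rows of $k\ge1$ horizontal links, where either $j=1$ (a path) or $j\ge k$. Let $\bB,\bD,\bA$ be its matrices as in Section~\ref{sec:problem}, so $1\le D_{ii}\le6$.

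For $\bpsi\in\mathbb R^k$, let $\bJ\bpsi$ equal $(-1)^b\psi_a$ on horizontal link $a$ of row $b$, and zero on vertical links. Put $(\bT\bpsi)_a=\psi_{a-1}+\psi_{a+1}$, with $\psi_0=\psi_{k+1}=0$. The contributions of consecutive rows cancel on each vertical link, so $\bB\bJ=\bJ\bT$. Thus
\begin{equation}\label{eq:intertwine}
\bA\bD^{1/2}\bJ=\bD^{-1/2}\bJ\bT,\qquad\bJ^\top\bJ=j\bI .
\end{equation}

\begin{lemma}\label{le:strip}
Let $\bs\in\{\pm1\}^k$ be any segment of the periodic sequence $1,1,-1,-1,\dots$, and let $\bx=\bJ\bs$. Let $\bPi_N$ be the spectral projection of $\bA$ onto $|\lambda|>1/N$. There is an absolute constant $N_0\ge1$ such that
\begin{itemize}
\item[(a)] $\|\phi_N(\bA)\bx\|^2\le cjN$ for all real $N\ge1$;
\item[(b)] $\|\bPi_N\bx\|^2\ge jN/c$ for all integers $N_0\le N\le k$.
\end{itemize}
\end{lemma}
\begin{pf}
Put $\bx^\circ=\bD^{1/2}\bx$. All but at most $4j$ horizontal links have degree $D_0$, where $D_0=2$ for a path and $D_0=6$ otherwise. Hence
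\begin{equation}\label{eq:circ}
\|\bx^\circ-\sqrt{D_0}\,\bx\|\le5\sqrt j .
\end{equation}
For an integer $N\ge1$, let $s'_a=s_a\min(1,a/N,(k+1-a)/N)$. Since $s_{a+1}=-s_{a-1}$, the vector $\bT\bs'$ has at most $2N$ nonzero entries, each of size at most $2/N$. Also $\|\bs-\bs'\|^2\le2N$. By \eqref{eq:intertwine},
\begin{align}
\|\phi_N(\bA)\bx^\circ\|&\le N\|\bA\bD^{1/2}\bJ\bs'\|+\|\bD^{1/2}\bJ(\bs-\bs')\|\nonumber\\
&\le\sqrt{8jN}+\sqrt{12jN}\le7\sqrt{jN}.\label{eq:seven}
\end{align}
With \eqref{eq:circ} and rounding up of $N$, this proves (a).

For (b), let $10^4\le N\le k$ and $t=\lfloor N/5000\rfloor\ge2$. Put
\[
\psi_a=\sin(\pi a/2)(1-a/t)_+,\qquad\bv=\bD^{1/2}\bJ\bpsi .
\]
The vector $\bT\bpsi$ has at most $t$ nonzero entries, each of size at most $2/t$. Hence $\|\bv\|^2\le6jt$ and $\|\bA\bv\|^2\le4j/t$. The vector $\bT\bs$ vanishes except at $a=1$ and $a=k$, where it is $\pm1$, and $\psi_k=0$. Therefore
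\[
|\langle\bv,\bA\bx^\circ\rangle|=j|\langle\bpsi,\bT\bs\rangle|=j\psi_1\ge j/2 .
\]
Splitting $\bx^\circ$ with $\bPi_N$ and using \eqref{eq:seven},
\begin{align*}
j/2&\le\|\bA\bv\|\|\bPi_N\bx^\circ\|+\|\bv\|\,N^{-1}\|\phi_N(\bA)\bx^\circ\|\\
&\le2\sqrt{j/t}\,\|\bPi_N\bx^\circ\|+7j\sqrt{6t/N}.
\end{align*}
The last term is at most $j/4$, so $\|\bPi_N\bx^\circ\|\ge\sqrt{jt}/8$. For $N_0$ large, (b) follows from \eqref{eq:circ}.
\end{pf}

By \eqref{eq:f} and Lemma~\ref{le:strip}(a), every strip satisfies
\begin{equation}\label{eq:stripup}
\|f(\bA)\bx\|^2\le cj\Lambda .
\end{equation}
Next, sum $(\Lambda/N)\mathbf 1\{|\lambda|>1/N\}$ over dyadic $N\in[N_0\Lambda,\kappa/16]$. The result is at most $2\phi_\Lambda$ and vanishes for $|\lambda|\le16/\kappa$, so it is at most $800f$. If $k\ge w/2$, Lemma~\ref{le:strip}(b) applies to every such $N$, and
\begin{equation}\label{eq:striplow}
\langle\bx,f(\bA)\bx\rangle\ge\sum_N\frac{\Lambda\|\bPi_N\bx\|^2}{800N}\ge\frac{j\Lambda}{c}\log\frac\kappa\Lambda .
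\end{equation}

\emph{Step 3: stationary signals.}
Define
\[
\alpha_m=\tfrac1m\E\langle\bx_m,f(\bA_m)\bx_m\rangle,\quad\beta_m=\tfrac1m\E\|f(\bA_m)\bx_m\|^2,
\]
and define $\alpha_n,\beta_n$ likewise. Given an integer $M\ge10w$, we construct a stationary input whose mean sum of squares per unit area is exactly $\mu$, and for which
\begin{equation}\label{eq:ab}
\alpha_m\ge\frac{\Lambda}{cw}\log\frac\kappa\Lambda,\qquad\beta_n\le c\Lambda\Big(\frac r{W'}+\frac1M\Big)
\end{equation}
for all $W'\ge W$. In particular, $\beta_m\le c\Lambda/w$.

On the DGG, extend $\sqrt2\,\bJ\bs$ periodically, and shift the lattice and the signal together by a uniform vector in $[0,4r)^2$. The numbers of rows and columns of users in $Q_W$ belong to $\{\lfloor w\rfloor,\lceil w\rceil\}$, so this network is a strip with $j\ge k\ge w/2$. Since $m$ is of order $w^2$, \eqref{eq:striplow} gives the first bound in \eqref{eq:ab}. Applying \eqref{eq:stripup} in $Q_{W'}$ gives the second.

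On the random networks, call a connected component a \emph{chain} if it is a path of $M$ links whose successive displacements lie in
\[
(0.6r,0.9r)\times(0,r/(10M)).
\]
Users placed in this way are linked only to their neighbors along the path. With positive probability, each of $M+1$ suitable small discs contains exactly one user, and no other user is within distance $r$ of the discs. This is immediate for the Poisson process. For the noisy grid, condition on the shift and send $M+1$ chosen users to the discs. The remaining users independently hit the bounded forbidden set with probabilities that are less than one and summable, so all avoid it with positive probability. Consequently, the left ends of chains have an intensity $\nu\in(0,\mu/M]$.

On every chain, place the pattern $1,1,-1,-1,\dots$ multiplied by $\sqrt{\mu/(\nu M)}$. Set the input to zero elsewhere. This signal is stationary and has the required power.

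A chain is monotone in both coordinates. Its part inside a square is therefore a path, and this path is a component of the network in that square. A chain has width between $0.6rM$ and $rM$, and height less than $r$. Locating its left end gives two counts:
\begin{itemize}
\item The expected number of chains meeting $Q_{W'}$ is at most $\nu(rM+W')(W'+r)$.
\item The expected number that cross $Q_W$ from left to right within its vertical range is at least $\nu(0.6rM-W)(W-r)\ge\nu rMW/4$. Each of these has at least $w-2\ge w/2$ links in $Q_W$.
\end{itemize}
Apply \eqref{eq:stripup} to the first family and \eqref{eq:striplow} to the second, with $j=1$, and multiply by $\mu/(\nu M)$. The other chains contribute nonnegatively to $\alpha_m$, because $f\ge0$. With \eqref{eq:count}, this proves \eqref{eq:ab}.

\emph{Step 4: the losses.}
Take the target $\by=\bx/2$. Then
\[
\cL_m=P_m/4-\alpha_m+\beta_m,\qquad P_m=\tfrac1m\E\|\bx_m\|^2 .
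\]
Both $m$ and $\E\|\bx_m\|^2$ lie in $[\mu(W-r)^2,\mu W^2]$, so $|P_m-1|\le c/w$. When $c_0$ is large, the logarithm in \eqref{eq:ab} dominates this error and $\beta_m$. Hence
\[
\cL_m\le\frac14-\frac{\Lambda}{cw}\log\frac\kappa\Lambda .
\]
On the large network $P_n\to1$ and $\alpha_n\le\sqrt{P_n\beta_n}$, so
\[
\liminf_{n\to\infty}\cL_n\ge\frac14-c\sqrt{\Lambda/M}.
\]
Choosing $M$ large proves the bound on $\cL_n-\cL_m$. Both losses are at most $16$, so $\sqrt{\cL_n}-\sqrt{\cL_m}\ge(\cL_n-\cL_m)/8$, which proves the other bound.\ \rule{0.5em}{0.5em}

\end{document}
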